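\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bnorm}[1]{\lVert #1\rVert_{\square}}

\title{Optimally Discretization Invariant Networks\\ for Approximating Maps between Neural Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that acts on a neural field sees it only at finitely many points. Wang and Golland call the network discretization invariant if sampling changes its output by at most a constant $k$ times the variation of the field times the discrepancy of the points. Their universality theorem says that such networks (DI-Nets) approximate every Lipschitz map, but it gives no control of $k$. We determine the best possible $k$. For $L^1$-Lipschitz maps between fields of bounded Hardy--Krause variation on $[0,1]^d$, uniform accuracy $\eps$ is achievable with $k$ of order $1$ if $d=1$, of order $\eps^{-1}$ if $d=2$, and of order $\eps^{-1}\sqrt{\log(1/\eps)}$ if $d\ge3$. Matching lower bounds hold for every method, whether or not it is a neural network. The optimal networks have a single integral layer. With one set of weights, they have error at most $\eps+C\sqrt{D(X)}$ on every point set $X$, where $D(X)$ is the star discrepancy and $C$ depends on neither $\eps$ nor $d$. The square root is optimal for $d\ge2$.
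\end{abstract}

\section{Introduction}

Neural fields represent images, shapes and scenes as functions on a continuous domain. A model that takes such a field as input must query it on a finite point set, and the points used at test time are often not those used in training. We would like a model that is accurate and whose output depends little on the points.

\citet{wang} express the second requirement as an inequality of Koksma--Hlawka type. The output of a model $\cT$ and that of its sampled version $\hat\cT^X$ should differ by at most $k\,V(f)D(X)$, where $V(f)$ is the variation of the input and $D(X)$ is the discrepancy of the points. Their main theorem (Theorem 4.1 there) states that every Lipschitz map between spaces of fields can be approximated by a DI-Net, on average over a finite measure on the inputs.

That theorem does not relate the two requirements to each other. Its network is built around one point set, chosen according to the tolerance, and $k$ is not estimated. It therefore gives no usable error bound on any other point set. Other universality theorems provide uniform accuracy on compact sets and convergence under refinement \citep{kovachki,lanthaler,furuya}, and there is now a general theory of stability under resampling \citep{mis}. To our knowledge, none of this work determines how much invariance must be given up to reach a given accuracy. We answer that question up to constant factors in every dimension.

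\textbf{Summary of contributions:} we prove a universal approximation theorem in which one network serves all discretizations and has an invariance constant of optimal order. The optimal orders are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $d=1$ & $d=2$ & $d\ge3$\\
\hline
$k$ at accuracy $\eps$, field outputs & $1$ & $\eps^{-1}$ & $\eps^{-1}\sqrt{\log(1/\eps)}$\\
Error added by sampling, uniformly in $\eps$ & $D(X)$ & $\sqrt{D(X)}$ & $\sqrt{D(X)}$\\
\hline
\end{tabular}
\end{center}
The lower bounds hold already for the identity map, and they assume no architecture, linearity or continuity. For scalar outputs we show that the optimal order of $k$ is $\eps^{-1}$ for all $d\ge2$. The logarithm therefore separates dense prediction from tasks with a scalar output.

\section{Related Work}

\paragraph{Universality of operator networks}
\citet{kovachki} prove that neural operators are universal and that a fixed operator converges under refinement of the discretization. \citet{lanthaler} show that one spatial average suffices for uniform approximation on compact sets. Our networks have the same encoder--decoder form, and part (a) of our Theorem~\ref{thm:upper}, taken alone, is essentially known from their work. The new statements are parts (b) and (c) and their optimality. \citet{furuya} prove universality for transformers acting on graph measures. \citet{hong} construct approximants, including mean-pooled ones, that keep the Lipschitz bound of the target. Our setting differs because the target is Lipschitz in $L^1$, while discrepancy controls only a much weaker norm.

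\paragraph{Stability under discretization}
\citet{mis} represent maps that are H\"older continuous in the Wasserstein distance between graph measures as Markov kernel networks. They split the total error into an approximation term and a discretization term. Our results give the optimal trade-off between two such terms when point sets are measured by discrepancy. Discretization rates are also known for particular architectures, such as Fourier neural operators on grids \citep{trautner} and kernel encoders whose bandwidth is tuned to the resolution \citep{verma}.

\paragraph{Recovery from samples}
\citet{dachiraju} studies the approximation of functions of bounded variation from scattered data, using the Koksma--Hlawka inequality to analyze a least squares fit. For lattice points it is known that aliasing between two coordinate axes halves the rate of recovery \citep{byrenheid}. Our elementary lower bounds, Theorem~\ref{thm:lower}(b) and Proposition~\ref{prop:nets}, use the same aliasing idea.

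\paragraph{Tools}
Entropy penalization over a convex hull is a standard method \citep{koltchinskii}, as is the infimal convolution that we use for scalar outputs \citep{mcshane}. The lower bound for $d\ge3$ uses Riesz products of the kind introduced into discrepancy theory by \citet{halasz} and applied to mixed smoothness by \citet{temlyakov}. It also follows the strategy of \citet{enflo}, which compares the edges of a discrete cube with its overall spread.

\section{Discretization Invariant Learning}

\subsection{The Invariance Constant}

Let $\Omega=[0,1]^d$. For scalar $f$, let $V(f)$ be $|f(1,\dots,1)|$ plus the Hardy--Krause variation of $f$ (see Appendix~\ref{app:background}). For $f:\Omega\to\R^c$, both $V(f)$ and the $L^1$ norm $\norm{f}_1$ are summed over channels. We write $\cF_c=\{f:\Omega\to\R^c : V(f)<\infty\}$. These functions are defined at every point and may be discontinuous.

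A \emph{discretization} is a nonempty finite set $X\subset\Omega$. Let $\one_t$ be the indicator of the box $[0,t_1]\times\dots\times[0,t_d]$. The sample mean and the star discrepancy are
\[
Q_Xf=\frac1{|X|}\sum_{x\in X}f(x),\qquad D(X)=\sup_{t\in\Omega}\Big|Q_X\one_t-\int_\Omega\one_t\Big| .
\]

\begin{definition}
A \emph{discretizable map} is a map $\cH$ from $\cF_c$ to $L^1(\Omega;\R^n)$ or to $\R^n$, together with maps $\hat\cH^X$ such that $\hat\cH^X[f]$ depends only on $f|_X$. Its \emph{invariance constant} $k(\cH)$ is the least $k\in[0,\infty]$ for which
\begin{equation}\label{eq:di}
\norm{\cH[f]-\hat\cH^X[f]}_1\le k\,V(f)\,D(X)\qquad\text{for all $f\in\cF_c$ and all $X$.}
\end{equation}
\end{definition}

For vector outputs this is the constant in Definition 3.1 of \citet{wang}. For field outputs they ask for the bound at each output point. We measure it in $L^1$, the norm in which accuracy is measured. The pointwise bound implies \eqref{eq:di}, so our lower bounds apply to it too. The networks we construct also satisfy the pointwise bound with some finite constant, because their outputs lie in a finite-dimensional space of polynomials.

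\subsection{Networks with One Integral Layer}

A \emph{single-pooling DI-Net} has the form
\[
\cT[f](x)=\sum_{i=1}^q\Psi_i(z)\,g_i(x),\qquad z=\Big(\int_\Omega\phi_jf,\ \int_\Omega\phi_j\Big)_{j=1}^{p}.
\]
The $\phi_j\in\cF_1$ are continuous, the $g_i$ are $\R^n$-valued polynomials, and $\Psi$ is a finite ReLU network. When $d\le2$ we let $\Psi$ begin with the normalization stage of Section~\ref{sec:gated}, which uses products and divisions by quantities bounded away from zero. For scalar outputs, $\cT[f]=\Psi(z)$. The discrete operator $\hat\cT^X$ replaces every integral by $Q_X$ and changes nothing else. In the terminology of \citet{wang}, this is an inner product layer followed by a finite network and a vector decoder.

\section{Optimal Universality of DI-Nets}

Put $\alpha_1=1$ and $\alpha_d=1/2$ for $d\ge2$, and let
\[
\kappa_1(\eps)=1,\qquad \kappa_2(\eps)=\frac1\eps,\qquad \kappa_d(\eps)=\frac{\sqrt{\log(1/\eps)}}{\eps}\quad(d\ge3).
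\]

\begin{theorem}\label{thm:upper}
Let $L,B>0$ and $0<\eps\le1/2$. Suppose $\cR:\cF_c\to\cF_n$ satisfies $\norm{\cR[f]-\cR[g]}_1\le L\norm{f-g}_1$ for all $f,g$. Then there is a single-pooling DI-Net $\cT$ with all of the following properties.
\begin{enumerate}
\item[(a)] $\norm{\cR[f]-\cT[f]}_1\le LB\eps$ whenever $V(f)\le B$.
\item[(b)] $k(\cT)\le C_{c,d}\,L\,\kappa_d(\eps)$, where $C_{c,d}$ depends only on $c$ and $d$.
\item[(c)] For every discretization $X$ and every $f$ with $V(f)\le B$,
\[
\norm{\cR[f]-\hat\cT^X[f]}_1\le LB\big(\eps+32\sqrt c\,D(X)^{\alpha_d}\big).
\]
For $d\ge3$ the number $32$ can be replaced by $2$.
\end{enumerate}
\end{theorem}

The proof of \citet{wang} also works under a common bound on the variation of the inputs. Integrating (a) against a finite measure on such inputs recovers their conclusion on the cube, with a network that does not depend on how the measure is distributed. Other domains are discussed in Appendix~\ref{app:domains}. The next theorem shows that the orders in (b) and (c) cannot be improved.

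\begin{theorem}\label{thm:lower}
There are absolute constants $C_0,\eps_0>0$ such that the following holds for every $d$.
\begin{enumerate}
\item[(a)] Let $0<\eps\le\eps_0$. If a discretizable map $\cH:\cF_1\to L^1(\Omega)$ satisfies $\norm{\cH[f]-f}_1\le\eps$ whenever $V(f)\le1$, then $k(\cH)\ge\kappa_d(\eps)/C_0$.
\item[(b)] There are discretizations $X$ of arbitrarily small discrepancy such that every map $\hat\cH^X$ depending only on $f|_X$ satisfies
\[
\sup_{V(f)\le1}\norm{\hat\cH^X[f]-f}_1\ge\tfrac18D(X)^{\alpha_d}.
\]
\end{enumerate}
\end{theorem}

Scalar outputs need no logarithm, and their constant is independent of the dimension.

\begin{theorem}\label{thm:scalar}
Let $L,B,\eps>0$, and let $\cR:\cF_c\to\R$ be $L$-Lipschitz in $L^1$. There is a single-pooling DI-Net with $k(\cT)\le cL/\eps$ and $|\cR[f]-\cT[f]|\le LB\eps$ whenever $V(f)\le B$. Conversely, let $d\ge2$ and $\eps\le1/64$. Every discretizable map that approximates $f\mapsto\norm{f}_1$ within $\eps$ on $\{f\in\cF_1:V(f)\le1\}$ has invariance constant at least $1/(2048\eps)$.
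\end{theorem}

Complete proofs are in Appendix~\ref{app:proofs}. The argument for $d\ge3$ runs as follows.
\begin{enumerate}
\item Pool the input against $M$ smoothed boxes of variation one, where $\log M=O(\log(1/\eps))$. Sampling moves each pooled value by at most $V(f)D(X)$.
\item Reconstruct the input by entropy-penalized least squares. Pinsker's inequality makes this step $O(\sqrt{\log M}/\eps)$-Lipschitz from $\ell^\infty$ to $L^2$. Then apply $\cR$, and replace the composite by a ReLU network.
\item For the lower bound, note that two fields that agree on $X$ must have outputs within $2kD(X)$ of each other. Use the last coordinate to build long chains of such pairs. These force $\cH$ to be $16k$-Lipschitz, in a weak norm defined by box integrals, along step functions of the other coordinates.
\item In two of the other coordinates, use Riesz products to build a discrete cube of fields of dimension $J\approx\log(1/\eps)$. Its edges have weak norm $O(\sigma^2)$, where $\sigma=4^{-J-1}$. Its vertices are spread over an $L^1$ distance of order $\sigma\sqrt J$.
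\item If $\eps$ is a small multiple of $\sigma\sqrt J$, the image of an average edge has length at least of order $\sigma$. Hence $k$ is at least of order $1/\sigma\approx\sqrt J/\eps$.
\end{enumerate}
Step 3 uses one coordinate and step 4 uses two more. This is why the logarithm first appears in dimension three.

\section{Design of Optimal DI-Nets}

We describe the two reconstruction maps for a scalar input. Fields with several channels are treated one channel at a time.

\subsection{Entropic Reconstruction}\label{sec:entropic}

Fix an integer $m\ge1$. For $j\in\{1,\dots,m\}^d$ let
\[
\phi_j(x)=\prod_{i=1}^d\min\{1,\max\{0,j_i-mx_i\}\}.
\]
List the $M=2m^d$ functions $\pm\phi_j$ as $\psi_1,\dots,\psi_M$. Let $\Delta\subset\R^M$ be the probability simplex, and write
\[
Aw=\sum_iw_i\psi_i,\qquad z(f)_i=\int_\Omega\psi_if,\qquad z^X(f)_i=Q_X(\psi_if).
\]
For $\tau>0$ and $z\in\R^M$, define the reconstruction $U(z)=Aw(z)$ by
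\begin{equation}\label{eq:entropic}
w(z)=\operatorname*{arg\,min}_{w\in\Delta}\Big\{\tfrac12\norm{Aw}_2^2-\langle w,z\rangle+\tau\sum_iw_i\log w_i\Big\}.
\end{equation}
The map $U$ does not depend on $X$ and needs no estimate of its discrepancy.

\subsection{Gated Multi-Scale Normalization}\label{sec:gated}

For $d\le2$ we obtain a smaller constant from local averages, falling back on a coarser scale when some cell is undersampled. For a dyadic cube $I$ of side $2^{-\ell}$, let $\phi_I$ be the product of the $d$ tent functions of height one supported on its sides. Then $\phi_I$ vanishes outside the interior of $I$, $V(\phi_I)\le2^d$, and $\int\phi_I=\mu_\ell:=2^{-d(\ell+1)}$. With $I$ ranging over the cubes of level $\ell$, set
\[
P_\ell f=\sum_I\frac{\int\phi_If}{\mu_\ell}\one_I,\qquad
P^X_\ell f=\sum_I\frac{Q_X(\phi_If)}{\max\{Q_X\phi_I,\mu_\ell/4\}}\one_I .
\]
Let the gate $\gamma_\ell$ be the number $4\min_IQ_X\phi_I/\mu_\ell-1$, clipped to $[0,1]$. Define
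\begin{equation}\label{eq:gated}
u_{-1}=0,\qquad u_\ell=\gamma_\ell P_\ell^Xf+(1-\gamma_\ell)u_{\ell-1}\quad(0\le\ell\le J).
\end{equation}
The stage outputs the values of $u_J$ on the cubes of level $J$. With exact integrals every gate equals one, and the output is $P_Jf$.

\subsection{Choice of Discretization}

The first $N$ Sobol points have discrepancy $O_d(N^{-1}\log^dN)$ \citep{niederreiter}. On these points, Theorem~\ref{thm:upper}(c) gives a sampling error of $O_{c,d}(N^{-1/2}\log^{d/2}N)$. No decoder can improve the power of $N$.

\begin{proposition}\label{prop:nets}
Let $d\ge2$ and $N=2^m$. Suppose $X=\{x(v):v\in\mathbb F_2^m\}\subset[0,1)^d$, and each binary digit of the first two coordinates of $x(v)$ is an affine function of $v$. Then every map depending only on $f|_X$ has worst-case $L^1$ error at least $1/(8\sqrt N)$ in recovering $f$ with $V(f)\le1$.
\end{proposition}

This covers Sobol points, including their linear scrambles and digital shifts.

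\subsection{Computational Complexity}

For fixed $c$ and $d$, the integral layer has a number of channels polynomial in $1/\eps$, and its cost is linear in $|X|$. The cost of the rest of the network does not depend on $X$. We obtain the ReLU network by interpolation in a space of high dimension, so it is very large in general. We make no claim about its optimal size or about training.

\section{Future Directions}

\paragraph{Dependence on the dimension}
For $d\ge3$ and $c=L=1$, our construction gives $k=O(\eps^{-1}\sqrt{d\log(d/\eps)})$ with an absolute implied constant. The lower bound does not grow with $d$. We do not know the optimal joint dependence on $d$ and $\eps$.

\paragraph{Other measures of a point set}
The point sets in our lower bounds have small discrepancy, yet they confuse oscillations along different axes. A quality measure that detects this aliasing may give better guarantees for well-chosen points.

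\section{Conclusion}

A DI-Net with one integral layer can approximate a Lipschitz map on all discretizations at once, with the best possible power of the discrepancy. In one dimension, higher accuracy costs no invariance. In two dimensions the invariance constant must grow like $1/\eps$, and in three or more it must grow like $\sqrt{\log(1/\eps)}/\eps$. These costs come from sampling itself, so no change of architecture can remove them.

\clearpage
\appendix
\noindent\textbf{\Large Appendix}

\medskip\noindent
Appendix~\ref{app:background} collects the facts about variation that we use. Appendix~\ref{app:proofs} proves the three theorems and Proposition~\ref{prop:nets}. Appendix~\ref{app:domains} extends the entropic construction to other domains.

\section{More Details on Variation and Discrepancy}\label{app:background}

A \emph{grid} is a product $G$ of $d$ finite subsets of $[0,1]$, each containing $0$ and $1$. For any $f:\Omega\to\R$ there is a unique combination $f_G=\sum_{t\in G}a_t\one_t$ that agrees with $f$ on $G$. Its coefficients are mixed differences of $f$, and
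\[
V(f)=\sup_G\sum_{t\in G}|a_t|.
\]
This is a norm on $\cF_1$, and $V(\one_t)=1$. For a function of one coordinate, it equals the total variation plus the absolute value at $1$. We use the classical fact that a function with $V(f)<\infty$ is a difference of two bounded, coordinatewise monotone functions \citep[see][]{aistleitner}. In particular, it is Riemann integrable.

\begin{lemma}\label{lem:basic}
Let $f,g\in\cF_1$ and let $X$ be a discretization.
\begin{enumerate}
\item[(i)] $\sup|f|\le V(f)$ and $V(fg)\le V(f)V(g)$.
\item[(ii)] $f$ is an $L^2$ limit of finite sums $\sum_ta_t\one_t$ that agree with $f$ on $X$ and have $\sum_t|a_t|\le V(f)$.
\item[(iii)] (Koksma--Hlawka) $|Q_Xf-\int f|\le V(f)D(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
To bound $|f(x)|$, use a grid containing $x$. For the product, multiply the expansions on a grid. Here $\one_s\one_t=\one_{s\wedge t}$, and grids are closed under coordinatewise minima.

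For (ii), take grids that contain $X$ and have mesh tending to zero. The value $f_G(x)$ equals the value of $f$ at the point obtained by rounding $x$ up to $G$. Hence $f_G\to f$ boundedly at every continuity point of $f$, which is almost everywhere.

Part (iii) holds for each $\one_t$ by the definition of $D(X)$, and it follows in general from (ii).
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:upper} (universality on all discretizations)}

We may assume $L=B=1$. Indeed, if $\cT'$ works for the map $f\mapsto\cR[Bf]/(LB)$, then $\cT[f]=LB\,\cT'[f/B]$ works for $\cR$. We begin with a routine interpolation lemma.

\begin{lemma}\label{lem:relu}
Give $\R^p$ a norm that is monotone in the absolute values of the coordinates. Let $\Lambda,\eta>0$, and let $\Phi:[-1,1]^p\to L^1(\Omega;\R^n)$ be $\Lambda$-Lipschitz. There are a ReLU network $\Psi$ and polynomials $g_i$ such that $\tilde\Phi(z)=\sum_i\Psi_i(z)g_i$ is $2\Lambda$-Lipschitz on all of $\R^p$ and is within $\eta$ of $\Phi$ on $[-1,1]^p$.
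\end{lemma}

\begin{proof}
Coordinatewise clipping $\pi:\R^p\to[-1,1]^p$ is $1$-Lipschitz. Mollifying $\Phi\circ\pi$ gives a smooth $\Lambda$-Lipschitz map that is within $\eta/3$ of it.

Interpolate this smooth map affinely on the Freudenthal triangulation of a fine uniform grid in $[-1,1]^p$. Each simplex has an edge parallel to each axis. The partial derivatives of the interpolant are therefore difference quotients of the smooth map, and they converge uniformly to its partial derivatives as the mesh tends to zero. For a fine enough mesh, the interpolant is $(3\Lambda/2)$-Lipschitz on each simplex and is within $\eta/3$ of the smooth map.

Now replace the finitely many vertex values by polynomials that are sufficiently close in $L^1$. The result is within $\eta$ of $\Phi$. It is $2\Lambda$-Lipschitz on each simplex, and hence on the convex cube. Compose it with $\pi$. Each coefficient $\Psi_i$ is a nodal basis function composed with $\pi$, so it is continuous and piecewise affine with finitely many pieces. Every such function on $\R^p$ is computed exactly by a ReLU network \citep[Theorem 2.1]{arora}.
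\end{proof}

The next two lemmas use the notation of Section~\ref{sec:entropic}.

\begin{lemma}\label{lem:dict}
For all $f\in\cF_1$ and all $X$, we have $\norm{z^X(f)-z(f)}_\infty\le V(f)D(X)$. If $V(f)\le1$, then $z(f),z^X(f)\in[-1,1]^M$, and some $w^*\in\Delta$ satisfies $\norm{Aw^*-f}_2^2\le d/m$.
\end{lemma}

\begin{proof}
Each factor of $\phi_j$ has variation one, so $V(\psi_i)\le1$. The claims about $z$ and $z^X$ follow from Lemma~\ref{lem:basic}(i) and (iii).

Given $t\in\Omega$, choose $j$ with $(j_i-1)/m\le t_i\le j_i/m$ for all $i$. The functions $\phi_j$ and $\one_t$ take values in $[0,1]$ and agree outside $d$ slabs of width $1/m$. Thus $\norm{\phi_j-\one_t}_2\le\sqrt{d/m}$. The set $A\Delta$ is symmetric and convex, so every sum $\sum a_t\one_t$ with $\sum|a_t|\le1$ is within $\sqrt{d/m}$ of it. Lemma~\ref{lem:basic}(ii) and the compactness of $\Delta$ complete the proof.
\end{proof}

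\begin{lemma}\label{lem:entropic}
Let $\delta>0$, $m=\lceil2d/\delta^2\rceil$ and $\tau=\delta^2/(4\log M)$. For all $z,z'\in\R^M$ and all $f$ with $V(f)\le1$,
\begin{align}
\norm{U(z)-U(z')}_2&\le\frac{\sqrt{\log M}}{\delta}\,\norm{z-z'}_\infty,\label{eq:Ulip}\\
\norm{U(z)-f}_2&\le\delta+2\norm{z-z(f)}_\infty^{1/2}.\label{eq:Uacc}
\end{align}
\end{lemma}

\begin{proof}
The objective in \eqref{eq:entropic} is continuous and strictly convex on $\Delta$, so it has a unique minimizer. All coordinates of the minimizer are positive, because $s\log s$ has slope $-\infty$ at zero. Put $w=w(z)$ and $w'=w(z')$. Subtract their first-order conditions and pair the result with $w-w'$:
\[
\norm{A(w-w')}_2^2+\tau\sum_i(w_i-w_i')\log\frac{w_i}{w_i'}=\langle w-w',z-z'\rangle .
\]
The sum equals $\mathrm{KL}(w\|w')+\mathrm{KL}(w'\|w)$. By Pinsker's inequality it is at least $s^2$, where $s=\norm{w-w'}_{\ell^1}$. Hence
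\[
\norm{A(w-w')}_2^2\le s\norm{z-z'}_\infty-\tau s^2\le\frac{\norm{z-z'}_\infty^2}{4\tau},
\]
which is \eqref{eq:Ulip}.

Since $\langle w,z(f)\rangle=\int(Aw)f$, the objective differs by a constant from
\[
\tfrac12\norm{Aw-f}_2^2-\langle w,z-z(f)\rangle+\tau\sum_iw_i\log w_i.
\]
The last sum lies in $[-\log M,0]$. Comparing $w(z)$ with the point $w^*$ of Lemma~\ref{lem:dict} gives
\[
\norm{U(z)-f}_2^2\le\frac dm+2\tau\log M+4\norm{z-z(f)}_\infty\le\delta^2+4\norm{z-z(f)}_\infty .
\]
This implies \eqref{eq:Uacc}.
\end{proof}

\begin{lemma}\label{lem:gated}
For all $f\in\cF_1$ and all $X$, the function $u_J$ of \eqref{eq:gated} satisfies $\norm{u_J}_{L^\infty}\le V(f)$, and
\begin{align}
\norm{P_Jf-f}_1&\le d\,2^{-J}V(f),\label{eq:g1}\\
\norm{u_J-f}_1&\le\max\{d\,2^{-J},\,16d\,D(X)^{1/d}\}\,V(f),\label{eq:g2}\\
\norm{u_J-P_Jf}_1&\le3d\,8^d\,2^{J(d-1)}\,V(f)D(X).\label{eq:g3}
\end{align}
\end{lemma}

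\begin{proof}
Each $P_\ell^Xf$ is bounded by $\sup|f|$, and \eqref{eq:gated} takes convex combinations. This gives the bound on $\norm{u_J}_{L^\infty}$.

For a cube $I$ of level $\ell$, write $a_I=\mu_\ell^{-1}\int\phi_If$. We claim that
\begin{gather}
\norm{P_\ell f-f}_1\le d\,2^{-\ell}V(f),\qquad \norm{P^X_\ell f-f}_1\le d\,2^{-\ell}V(f)\ \text{ if }\gamma_\ell>0,\label{eq:g4}\\
\sum_I\big|Q_X\big(\phi_I(f-a_I)\big)\big|\le d\,2^{d+1}2^{\ell(d-1)}V(f)D(X).\label{eq:g5}
\end{gather}
The left sides are seminorms in $f$, and they pass to the limit in Lemma~\ref{lem:basic}(ii). So it suffices to treat $f=\one_t$. This function is constant on the interior of all but at most $d\,2^{\ell(d-1)}$ cubes, which we call exceptional.

The operator $P_\ell$ takes a weighted average over the interior of each cube. So does $P_\ell^X$ when $\gamma_\ell>0$, because then every $Q_X\phi_I$ exceeds $\mu_\ell/4$. Such an average has error at most one on an exceptional cube and no error on the others. This proves \eqref{eq:g4}, and hence \eqref{eq:g1}. In \eqref{eq:g5}, only exceptional cubes contribute. For each of them, $\phi_I(f-a_I)$ has integral zero and variation at most $2^{d+1}$, so Lemma~\ref{lem:basic}(iii) gives the claim.

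\emph{Case 1: $\gamma_J=1$.} Then $u_J=P_J^Xf$, and \eqref{eq:g2} follows from \eqref{eq:g4}. Every cube of level $J$ has $Q_X\phi_I\ge\mu_J/2=2^{-d-1}|I|$. By \eqref{eq:g5},
\[
\norm{u_J-P_Jf}_1=\sum_I|I|\,\frac{|Q_X(\phi_I(f-a_I))|}{Q_X\phi_I}\le d\,4^{d+1}2^{J(d-1)}V(f)D(X).
\]
Since $4^{d+1}\le3\cdot8^d$, this gives \eqref{eq:g3}.

\emph{Case 2: $\gamma_J<1$.} Let $\ell$ be the first level with $\gamma_\ell<1$. Some cube of this level has $Q_X\phi_I<\mu_\ell/2$. Lemma~\ref{lem:basic}(iii) then gives $2^dD(X)\ge\mu_\ell/2$, so
\begin{equation}\label{eq:g6}
2^{-\ell d}\le8^dD(X).
\end{equation}
The function $u_J$ is a convex combination of $u_{\ell-1}$ and those $P_i^Xf$ with $i\ge\ell$ and $\gamma_i>0$. Here $u_{\ell-1}=P^X_{\ell-1}f$ if $\ell\ge1$, and $u_{\ell-1}=0$ if $\ell=0$. By \eqref{eq:g4} and $\norm{f}_1\le V(f)$, we obtain $\norm{u_J-f}_1\le2d\,2^{-\ell}V(f)$. With \eqref{eq:g6} this proves \eqref{eq:g2}. With \eqref{eq:g1} it gives $\norm{u_J-P_Jf}_1\le3d\,2^{-\ell}V(f)$. Finally $2^{-\ell}\le2^{J(d-1)}2^{-\ell d}$, so \eqref{eq:g3} follows from \eqref{eq:g6}.
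\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Case 1: $d\ge3$.} Use Lemma~\ref{lem:entropic} with $\delta=\eps/(2c)$. Give $(\R^M)^c$ the norm $\norm z=\sum_{r=1}^c\norm{z_r}_\infty$, and define
\[
\Phi(z_1,\dots,z_c)=\cR\big[(U(z_1),\dots,U(z_c))\big].
\]
By \eqref{eq:Ulip} and $\norm\cdot_1\le\norm\cdot_2$, this map is $\Lambda$-Lipschitz with $\Lambda=2c\sqrt{\log M}/\eps$. Let $\tilde\Phi$ be given by Lemma~\ref{lem:relu} with $\eta=\eps/2$, and put $\cT[f]=\tilde\Phi(z(f_1),\dots,z(f_c))$. The map $\tilde\Phi$ is $2\Lambda$-Lipschitz everywhere, so Lemma~\ref{lem:dict} gives
\[
k(\cT)\le\frac{4c\sqrt{\log M}}{\eps},\qquad M=2\lceil8dc^2/\eps^2\rceil^d.
\]
This is (b). If $V(f)\le1$, the sampled features lie in $[-1,1]^{cM}$. By \eqref{eq:Uacc} and Cauchy--Schwarz,
\[
\norm{\hat\cT^X[f]-\cR[f]}_1\le\frac\eps2+\sum_{r=1}^c\Big(\delta+2\sqrt{V(f_r)D(X)}\Big)\le\eps+2\sqrt{c\,D(X)}.
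\]
This is (c). The same estimate with exact integrals gives (a).

\emph{Case 2: $d\le2$.} Let $J$ be the least integer with $d\,2^{-J}\le\eps/2$, so that $2^J\le4d/\eps$. Identify an $\R^c$-valued function that is constant on the cubes of level $J$ with its vector of values, fixing any assignment of the common faces to cubes. The $L^1$ norm becomes a multiple of the $\ell^1$ norm, and $\cR$ is $1$-Lipschitz on this space. Apply Lemma~\ref{lem:relu} with $\eta=\eps/2$. Let $\cT$ consist of the stage \eqref{eq:gated} on each channel, followed by $\tilde\Phi$.

If $V(f)\le1$, both $P_Jf$ and $u_J$ have all their values in $[-1,1]$. Summing \eqref{eq:g1} over channels gives (a). Summing \eqref{eq:g2} gives (c), since $1/d=\alpha_d$ and $16d\le32$. Summing \eqref{eq:g3} gives $k(\cT)\le6d\,8^d(4d/\eps)^{d-1}$, which is (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} (lower bounds)}

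Define the \emph{box norm}
\[
\bnorm g=\sup_{t\in\Omega}\Big|\int_\Omega\one_t\,g\Big|.
\]
A \emph{step function} of mesh $1/N$ is constant on products of the intervals $((j-1)/N,j/N]$, where the point $0$ is added to the first interval. Let $h_m$ be the step function on $[0,1]$ that alternates between $1$ and $-1$ on $2m$ equal intervals. Then
\[
\int h_m=0,\qquad V(h_m)\le4m,\qquad\bnorm{h_m}=\frac1{2m}.
\]

\begin{lemma}[Aliasing]\label{lem:alias}
Let $d\ge2$. Let $s$ be a $\{\pm1\}$-valued step function that does not depend on $x_d$, and let $h(x)=\pm h_m(x_d)$. For each $\eta>0$ there is a discretization $X$ on which $s=h$ and which satisfies $D(X)\le\bnorm s/(2m)+\eta$.
\end{lemma}

\begin{proof}
The function $1+sh$ is a probability density that vanishes wherever $s\ne h$. The mass it gives to a box $[0,t]$ differs from the volume of the box by at most $\bnorm{sh}=\bnorm s/(2m)$. Draw independent points from this density. Almost surely they are distinct and satisfy $s=h$. By the multivariate Glivenko--Cantelli theorem, their empirical distribution function almost surely converges uniformly to the true one. A long enough initial segment is the required set.
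\end{proof}

The next lemma turns discretization invariance into a Lipschitz condition in the box norm.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $d\ge2$, and let $\cH$ be a discretizable map on $\cF_1$ with $k=k(\cH)<\infty$. Suppose that $V(f),V(f')\le1/4$, and that $g=f'-f$ is a step function with rational values that does not depend on $x_d$. Then
\[
\norm{\cH[f']-\cH[f]}_1\le16k\,\bnorm g .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one link.} Let $s$ and $h$ be as in Lemma~\ref{lem:alias}. Suppose that $V(u),V(v)\le1$ and that $u-v$ is a multiple of $s-h$. On the set $X$ of that lemma we have $u=v$, so $\hat\cH^X[u]=\hat\cH^X[v]$. Apply \eqref{eq:di} to $u$ and $v$, and let $\eta\to0$:
\begin{equation}\label{eq:link}
\norm{\cH[u]-\cH[v]}_1\le k\,\bnorm s/m .
\end{equation}

\emph{Step 2: writing $g$ as an average of sign functions.} Let $g$ have mesh $1/N$, and choose a positive integer $b\ge\sup|g|$. Choose a positive integer $K$ such that $q=K(1+g/b)/2$ is integer-valued. Then $0\le q\le K$. Fix an integer $\rho\ge1$, and cut the $x_1$ axis into $N\rho K$ equal intervals. Let $p(x_1)\in\{0,\dots,N\rho K-1\}$ be the index of the interval containing $x_1$. For $j=1,\dots,K$ set
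\[
s_j(x)=\begin{cases}+1&\text{if }\big((p(x_1)+j)\bmod K\big)<q(x),\\-1&\text{otherwise.}\end{cases}
\]
These step functions do not depend on $x_d$. At each point exactly $q(x)$ of them are positive, so $g=(b/K)\sum_js_j$ everywhere.

Now group the intervals into $N\rho$ consecutive blocks of $K$. With the other coordinates fixed, $q$ is constant along a block, and $s_j$ is positive on exactly $q$ of its intervals. Hence $bs_j-g$ integrates to zero in $x_1$ over each block. At most one incomplete block contributes to a box integral, so
\begin{equation}\label{eq:dither}
\bnorm{bs_j}\le\bnorm g+\frac{2b}{N\rho}.
\end{equation}

\emph{Step 3: the chain.} Choose an integer $P$ so large that $(b/P)\max_jV(s_j)\le1/4$ and $a:=b/(2KP)\le1/8$. Put $m=\lfloor1/(8a)\rfloor$ and $h(x)=h_m(x_d)$. Then $V(ah)\le1/2$ and $1/m\le16a$.

We pass from $f$ to $f'$ in $P$ rounds. In each round, for $j=1,\dots,K$ in turn, we add first $a(s_j-h)$ and then $a(s_j+h)$. One round adds $2a\sum_js_j=g/P$, so the chain ends exactly at $f'$. Each round starts on the segment from $f$ to $f'$, where the variation is at most $1/4$. Every function in the chain therefore has variation at most
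\[
\tfrac14+2aK\max_jV(s_j)+V(ah)\le1 .
\]
So \eqref{eq:link} applies to every link, with $h$ or with $-h$. Summing over the links and using \eqref{eq:dither},
\[
\norm{\cH[f']-\cH[f]}_1\le2P\cdot16ak\sum_{j=1}^K\bnorm{s_j}=\frac{16k}{K}\sum_{j=1}^K\bnorm{bs_j}\le16k\Big(\bnorm g+\frac{2b}{N\rho}\Big).
\]
Let $\rho\to\infty$.
\end{proof}

For $\omega\in\{\pm1\}^J$ and $S\subset\{1,\dots,J\}$, write $\omega_S=\prod_{i\in S}\omega_i$. Let $\omega^i$ be $\omega$ with its $i$th sign flipped.

\begin{lemma}[A cube of fields]\label{lem:cube}
Let $J\ge1$ and $\sigma=4^{-J-1}$. There are rational-valued step functions $g_S$ of $(x_1,x_2)$, indexed by $S\subset\{1,\dots,J\}$, such that with $f_\omega=\frac14\sum_S\omega_Sg_S$:
\begin{enumerate}
\item[(i)] $V(f_\omega)\le1/4$ for all $\omega$;
\item[(ii)] $\bnorm{f_\omega-f_{\omega^i}}\le16\sigma^2$ for all $\omega$ and $i$;
\item[(iii)] $\norm{g_{\{i\}}}_1=\sigma/4$ for all $i$, and $\sum_{S\ne\emptyset}g_S(x)^2\le2J\sigma^2$ for all $x$.
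\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le i\le J$, let $r_i$ be the step function on $[0,1]$ of period $4^{1-i}$ that takes the values $+1,-1,-1,+1$ on the four quarters of each period. Under Lebesgue measure, the $r_i$ are independent uniform signs. Put $r_S=\prod_{i\in S}r_i$. For a step function $u$ of mesh $4^{-J}$, define the discrete primitive
\[
\sI u=\sum_C\Big(\int_Cu\Big)\one_{[0,\sup C]},
\]
where $C$ runs over the cells of that mesh. On the cell $C$ it takes the value $\int_{\inf C}^1u$. With $S'=\{J+1-i:i\in S\}$, set
\[
g_S(x)=(\sI r_S)(x_1)\,(\sI r_{S'})(x_2).
\]

Expanding the Riesz product
\[
\Pi_\omega(x_1,x_2)=\prod_{i=1}^J\big(1+\omega_i\,r_i(x_1)\,r_{J+1-i}(x_2)\big)
\]
shows that $4f_\omega=(\sI\otimes\sI)\Pi_\omega$. Since $\Pi_\omega\ge0$ and $\int\Pi_\omega=1$, the function $4f_\omega$ is a convex combination of functions $\one_t$. This proves (i).

Let $S$ be nonempty and $b=\max S$. On each period of $r_b$ we have $r_S=\pm r_b$. So $W(y)=\int_y^1r_S$ is affine on each quarter of the period, and takes the values $0,\mp4^{-b},0,\pm4^{-b},0$ at the quarter points. The function $\sI r_S$ samples $W$ at the left endpoints of the cells. Both $W$ and $|W|$ are affine on each cell and vanish at the ends of each period. Their left Riemann sums over a period thus equal their trapezoidal sums, which are exact. It follows that $\sI r_S$ has integral zero on each period, and that
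\[
\sup|\sI r_S|\le4^{-b},\qquad\norm{\sI r_S}_1=\tfrac12\,4^{-b},\qquad\bnorm{\sI r_S}\le4^{1-b}\cdot4^{-b}.
\]
Write $\lambda(S)=\max S-\min S$, so that $\max S+\max S'=J+1+\lambda(S)$. All three norms multiply under tensor products. Therefore
\[
\sup|g_S|\le\sigma\,4^{-\lambda(S)},\qquad\norm{g_{\{i\}}}_1=\frac\sigma4,\qquad\bnorm{g_S}\le16\sigma^2\,16^{-\lambda(S)}.
\]
At most $(\lambda+1)2^\lambda$ sets $S$ with $\lambda(S)=\lambda$ contain a given $i$. Hence
\[
\bnorm{f_\omega-f_{\omega^i}}\le\frac12\sum_{S\ni i}\bnorm{g_S}\le8\sigma^2\sum_{\lambda\ge0}(\lambda+1)8^{-\lambda}\le16\sigma^2,
\]
which is (ii). In total, at most $J2^\lambda$ sets have $\lambda(S)=\lambda$. So $\sum_{S\neq\emptyset}g_S^2\le J\sigma^2\sum_{\lambda\ge0}8^{-\lambda}\le2J\sigma^2$, which completes (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
We may assume that $k=k(\cH)$ is finite.

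\emph{Case 1: $d=1$.} Take $X=\{1\}$ and $g=\one_{1/2}$. Then $V(g)=1$, $D(X)\le1$, and $g$ vanishes on $X$. By \eqref{eq:di}, $k\ge\norm{\cH[g]-\cH[0]}_1\ge\frac12-2\eps$. This is at least $\frac14$ when $\eps\le1/8$.

\emph{Case 2: $d=2$.} Let $\eps\le1/64$, $m=\lfloor1/(64\eps)\rfloor$ and $a=1/(16m)$, so that $4\eps\le a\le8\eps$. The function $g(x)=a\,h_m(x_1)$ has $V(g)\le1/4$, $\norm g_1=a$ and $\bnorm g=8a^2$. By Lemma~\ref{lem:transfer},
\begin{equation}\label{eq:two}
a/2\le a-2\eps\le\norm{\cH[g]-\cH[0]}_1\le128ka^2 .
\end{equation}
Hence $k\ge1/(2048\eps)$.

\emph{Case 3: $d\ge3$.} Put $\theta=48^2$ and $\beta=1/(2048\,\theta)$. Suppose that $J\ge1$ and $\sigma=4^{-J-1}$ satisfy
\begin{equation}\label{eq:J}
\eps\le\beta\sigma\sqrt J .
\end{equation}
We will show that $k\ge1/(4096\sigma)$. The fields $f_\omega$ of Lemma~\ref{lem:cube} do not depend on $x_d$, so Lemma~\ref{lem:transfer} gives
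\begin{equation}\label{eq:edge}
\norm{\cH[f_\omega]-\cH[f_{\omega^i}]}_1\le256k\sigma^2 .
\end{equation}
Let $\E$ denote the average over $\omega\in\{\pm1\}^J$. Define three functions of $(\omega,x)$:
\[
F=\frac{4f_\omega(x)-g_\emptyset(x)}{\sigma\sqrt J},\qquad
G=\frac{4\cH[f_\omega](x)-g_\emptyset(x)}{\sigma\sqrt J},\qquad
Z=\frac1{\sqrt J}\sum_{i=1}^J\omega_i\operatorname{sgn}g_{\{i\}}(x).
\]
The characters $\omega_S$ are orthonormal, so Lemma~\ref{lem:cube}(iii) gives $\E F^2\le2$ at every $x$, and
\[
\int_\Omega\E[FZ]\,dx=\frac1{\sigma J}\sum_i\norm{g_{\{i\}}}_1=\frac14 .
\]
Also $\E Z^2\le1$ and $\E Z^4\le3$. The accuracy of $\cH$ and \eqref{eq:J} give $\int\E|F-G|\,dx\le4\beta$.

Let $\bar F$ and $\bar G$ be $F$ and $G$ clipped to $[-\theta,\theta]$. By H\"older's and Chebyshev's inequalities, at every $x$,
\[
\E|(F-\bar F)Z|\le(\E F^2)^{1/2}(\E Z^4)^{1/4}\Pr(|F|>\theta)^{1/4}\le\frac{24^{1/4}}{\sqrt\theta}\le\frac1{16}.
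\]
Since $|\bar F-\bar G|^2\le2\theta|F-G|$, Cauchy--Schwarz gives
\[
\int_\Omega\E|(\bar F-\bar G)Z|\,dx\le\sqrt{8\theta\beta}=\frac1{16}.
\]
Combining the last three displays yields $\int\E[\bar GZ]\,dx\ge1/8$.

On the other hand, $\E[\bar G\,\omega_i]=\frac12\E[(\bar G(\omega)-\bar G(\omega^i))\,\omega_i]$, and clipping is $1$-Lipschitz. By \eqref{eq:edge},
\[
\int_\Omega\E[\bar GZ]\,dx\le\frac1{2\sqrt J}\sum_{i=1}^J\E\,\norm{G(\omega,\cdot)-G(\omega^i,\cdot)}_1\le\frac{J}{2\sqrt J}\cdot\frac{1024k\sigma^2}{\sigma\sqrt J}=512k\sigma .
\]
Thus $k\ge1/(4096\sigma)$.

It remains to choose $J$. Let $\eps\le(\beta/4)^2$. Then \eqref{eq:J} holds for $J=1$, and we take the largest $J$ for which it holds. Its failure at $J+1$ means that
\[
\frac1\sigma=4^{J+1}>\frac{\beta\sqrt{J+1}}{4\eps}.
\]
In particular $4^{J+1}>\beta/(4\eps)\ge\eps^{-1/2}$, so $J+1\ge\log(1/\eps)/\log16$. Therefore
\[
k\ge\frac{\beta}{2^{14}\sqrt{\log16}}\cdot\frac{\sqrt{\log(1/\eps)}}{\eps}.
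\]
All three cases hold with $\eps_0=(\beta/4)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Suppose that $V(g)\le1$ and $g$ vanishes on $X$. Then $g$ and $-g$ receive the same output, so the error on one of them is at least $\norm g_1$.

For $d=1$, take $X=\{1/m,2/m,\dots,1\}$ and $g=\frac12\one_{(0,1/m)}$. Then $D(X)=1/m$ and $\norm g_1=1/(2m)$.

For $d\ge2$, apply Lemma~\ref{lem:alias} with $s=h_m(x_1)$. It gives a set $X$ with $D(X)\le1/m^2$ on which $g=(h_m(x_1)-h_m(x_d))/(8m)$ vanishes. Here $V(g)\le1$ and $\norm g_1=1/(8m)\ge\sqrt{D(X)}/8$. In both cases $m$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scalar} (scalar outputs)}

\begin{proof}
As before, assume $L=B=1$. Apply the maps $A$ and $z$ of Section~\ref{sec:entropic} to each channel, and use the norm $\norm z=\sum_r\norm{z_r}_\infty$. Put $\Lambda=c/\eps$ and $\eta=\eps/(2\Lambda+2)$. By Lemma~\ref{lem:dict}, we can choose $m$ and a finite set $\mathcal W\subset\Delta^c$ such that each $f$ with $V(f)\le1$ has some $w^*\in\mathcal W$ with $\norm{Aw^*-f}_1\le\eta$. Since $|\psi_i|\le1$, we then also have $\norm{z(Aw^*)-z(f)}\le\eta$. Define
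\[
\Psi(z)=\min_{w\in\mathcal W}\big\{\cR[Aw]+\Lambda\norm{z-z(Aw)}\big\},\qquad\cT[f]=\Psi(z(f)).
\]
The function $\Psi$ is built from finitely many sums, maxima and minima of affine functions, so it is a ReLU network. It is $\Lambda$-Lipschitz, so Lemma~\ref{lem:dict} gives $k(\cT)\le\Lambda$.

For $w,w'\in\Delta^c$, let $s_r=\norm{z(Aw_r)-z(Aw'_r)}_\infty$. Then
\[
\norm{Aw_r-Aw_r'}_2^2=\langle w_r-w_r',\,z(Aw_r)-z(Aw_r')\rangle\le2s_r .
\]
Use $\sqrt{2s_r}\le\Lambda s_r+1/(2\Lambda)$ and sum over $r$ to obtain
\[
|\cR[Aw]-\cR[Aw']|\le\Lambda\norm{z(Aw)-z(Aw')}+\eps/2 .
\]
Hence $\cR[Aw^*]-\eps/2\le\Psi(z(Aw^*))\le\cR[Aw^*]$. It follows that $|\cT[f]-\cR[f]|\le\eps/2+(\Lambda+1)\eta=\eps$.

For the converse, Lemma~\ref{lem:transfer} applies to scalar outputs in every dimension $d\ge2$. The target $\norm\cdot_1$ takes the value $a$ at the function $g$ in \eqref{eq:two}, and the value $0$ at $0$. So \eqref{eq:two} holds unchanged, and $k\ge1/(2048\eps)$.
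\end{proof}

\subsection{Proof of Proposition \ref{prop:nets} (digital nets)}

\begin{proof}
Let $a=\lfloor m/2\rfloor+1$. The first $a$ digits of the first two coordinates are $2a>m$ affine functions on $\mathbb F_2^m$. Their linear parts are dependent, so the sum of some nonempty subfamily is constant. For $i=1,2$, let $w_i(x_i)$ be $-1$ raised to the sum of the selected digits of $x_i$, extended to $x_i=1$ by its left limit. For a suitable sign, $g=w_1(x_1)\pm w_2(x_2)$ vanishes on $X$.

The subfamily is nonempty, so $\int w_1w_2=0$ and $\norm g_1=1$. Each $w_i$ changes sign fewer than $2^a$ times, so $V(g)\le2^{a+2}\le8\sqrt N$. The inputs $\pm g/(8\sqrt N)$ have the same samples, and the error on one of them is at least $1/(8\sqrt N)$.
\end{proof}

\section{More General Domains}\label{app:domains}

The entropic construction needs little structure. Let $\Omega$ be a Borel subset of a cube or a smooth compact manifold, with its normalized measure. Let $V$ be a norm on a space of continuous functions containing the smooth ones, and let $D$ be a notion of discrepancy. Assume that:
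\begin{enumerate}
\item $\sup|f|\le V(f)$;
\item $|Q_X(fg)-\int fg|\le C_1V(f)V(g)D(X)$ for all $f$, $g$ and $X$;
\item the set $\{V(f)\le1\}$ is totally bounded in $L^2$.
\end{enumerate}
Take $\psi_1,\dots,\psi_M$, with $M\ge2$, to be a $(\delta/\sqrt2)$-net of that set, where $\delta=\eps/(2c)$. Lemma~\ref{lem:dict} then holds with $C_1D(X)$ in place of $D(X)$ and $\delta^2/2$ in place of $d/m$. The proof of Lemma~\ref{lem:entropic} is unchanged, and Lemma~\ref{lem:relu} holds with smooth functions in place of polynomials. Case 1 of the proof of Theorem~\ref{thm:upper} now gives one network that satisfies part (a), has $k(\cT)\le4cC_1L\sqrt{\log M}/\eps$, and satisfies
\[
\norm{\cR[f]-\hat\cT^X[f]}_1\le LB\big(\eps+2\sqrt{c\,C_1D(X)}\big)\qquad\text{for all $X$ and all $f$ with $V(f)\le B$.}
\]

The second assumption follows from any Koksma--Hlawka inequality whose variation is an algebra norm up to a constant. After rescaling $V$, all three assumptions hold in the two further settings that \citet{wang} take from \citet{brandolini}. For smooth functions restricted to a Borel subset of the cube, the variation of the smooth function is equivalent to the norm of Appendix~\ref{app:background}, and we take the infimum over smooth extensions. On a compact $d$-dimensional manifold, $W^{d,1}$ is a Banach algebra that embeds in the continuous functions and embeds compactly in $L^2$. Our optimality claims concern only the cube.

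\end{document}
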